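# A Short Proof of NP-Hardness for Minimal ε-Decision Bireducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision bireduct $(B,X)$ consists of an irreducible set of attributes $B$ and a non-extendable set of objects $X$ on which $B$ determines the decision. Stawicki and Ślęzak proved that, for every fixed $\varepsilon\in[0,1)$, it is NP-hard to minimize $|B|$ when $X$ must contain at least a fraction $1-\varepsilon$ of the objects. We give a short proof that assumes only the NP-completeness of vertex cover. It covers every real $\varepsilon\in[0,1)$ by a Turing reduction, which needs a single call when $\varepsilon$ is rational. A variant shows that the problem stays hard for consistent decision systems with binary conditional attributes. As in the original theorem, the number of decision classes is unrestricted.

**Keywords:** Bireducts, NP-hardness, Vertex Cover, Rough Sets.

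## 1 Introduction

Decision bireducts were introduced in [1] to describe dependencies that hold on only a part of a data table. Stawicki and Ślęzak [2, Theorem 1] showed that finding a bireduct with the fewest attributes is NP-hard, whatever fixed fraction $\varepsilon<1$ of the objects may be left out. Their proof relies on two results of [3]: the hardness of dominating a prescribed fraction $\alpha$ of the vertices of a graph, and a reduction from that problem, with a suitable $\alpha(\varepsilon)$, to approximate decision reducts. It then passes to a modified notion of approximate reduct, and from there to bireducts by an identity from [4]. The later article [5] also reports hardness results for bireducts. We have not had access to its full text, so our comparison is with the proof in [2].

This paper replaces that chain with one table. Its starting point is the familiar encoding of a covering problem by incidence rows and one row of zeros, used for exact attribute selection (see [6,7]). Padding an instance to meet a fractional threshold is also a known idea (cf. [3,7]). What shortens the proof is the choice of padding: *we repeat the row of zeros and give every copy a different decision*. A bireduct can keep at most one copy. With the right number of copies, the discarded ones use up the whole allowance of outliers, and what remains is exactly vertex cover. We do not know of an earlier proof of the theorem along these lines.

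Section 2 fixes the terminology. Section 3 contains the complete proof. Section 4 adds a variant for consistent systems, on which the main proof does not depend. Section 5 concludes the paper.

## 2 Basics of ε-Bireducts

A decision system $\mathbb{A}=(U,A\cup\{d\})$ has a finite set of objects $U$, a finite set of conditional attributes $A$, and a decision attribute $d\notin A$. All attributes are functions on $U$. A set $B\subseteq A$ *discerns* objects $i$ and $j$ if $a(i)\ne a(j)$ for some $a\in B$. We write $B\Rrightarrow_X d$ if $B$ discerns every two objects of $X\subseteq U$ that have different decisions. The system is *consistent* if $A\Rrightarrow_U d$.

**Definition 1.** [1] *A pair $(B,X)$ with $B\Rrightarrow_X d$ is a decision bireduct if this relation fails whenever $B$ is replaced by a proper subset, and whenever $X$ is replaced by a proper superset.*

**Definition 2.** [2] *Fix $\varepsilon\in[0,1)$. An $\varepsilon$-bireduct is a decision bireduct $(B,X)$ with $|X|\ge(1-\varepsilon)|U|$. The Minimal $\varepsilon$-Decision Bireduct Problem (M$\varepsilon$DBP) asks, given a decision system, for an $\varepsilon$-bireduct with the smallest $|B|$.*

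As usual for a search problem, NP-hardness means that an NP-complete problem can be solved in polynomial time with calls to a solver. Every system that we pass to the solver has an $\varepsilon$-bireduct, so its behavior on other inputs does not matter.

A *vertex cover* of a graph $G=(V,E)$ is a subset of $V$ that contains an endpoint of every edge. The only external result we need is Karp's theorem [8]: given $G$ and $k$, it is NP-complete to decide whether $G$ has a vertex cover with at most $k$ vertices.

## 3 Hardness of Bireduct Optimization

**Theorem 1.** *For every fixed $\varepsilon\in[0,1)$, M$\varepsilon$DBP is NP-hard.*

*Proof.* Let $G=(V,E)$ be a graph with $m\ge1$ edges. For $n>m$, define a system $\mathbb{A}_n$ with objects $1,\dots,n$ and attributes $A=V$. The first $m$ objects are identified with the edges, and the others are called *blanks*.

- An edge has value $1$ on its two endpoints, value $0$ on the other attributes, and decision $0$.
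- A blank $i$ has value $0$ on all attributes, and decision $i$.

Any two blanks are indiscernible and have different decisions. Hence $B\Rrightarrow_X d$ allows at most one blank in $X$. Also, $B$ discerns an edge from a blank exactly when it contains an endpoint of that edge. Since all edges share one decision, for every $X$ with $|X|>m$ we obtain

$$B\Rrightarrow_X d\iff X=E\cup\{z\}\text{ for a blank }z,\text{ and }B\text{ is a vertex cover of }G.\tag{1}$$

Take $N=\lfloor m/(1-\varepsilon)\rfloor+1$. Then $N>m$ and

$$m<(1-\varepsilon)N\le m+1,\tag{2}$$

so in $\mathbb{A}_N$ the requirement $|X|\ge(1-\varepsilon)N$ says precisely that $|X|>m$. By (1), the $\varepsilon$-bireducts of $\mathbb{A}_N$ are exactly the pairs $(B,E\cup\{z\})$ in which $z$ is a blank and $B$ is an inclusion-minimal vertex cover. Thus a solution of M$\varepsilon$DBP for $\mathbb{A}_N$ gives a minimum vertex cover of $G$. As $N=O(m)$, this finishes the proof for rational $\varepsilon$.

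For an arbitrary real $\varepsilon$, the solver itself finds $N$. Run it on $\mathbb{A}_{m+1},\mathbb{A}_{m+2},\dots$ until it returns a nonempty $B$. For $m<n<N$ we have $(1-\varepsilon)n\le m$, so $(\emptyset,E)$ is an $\varepsilon$-bireduct and the solver returns $B=\emptyset$. For $n=N$ it returns a minimum vertex cover, which is nonempty. The procedure therefore stops with such a cover after $O(m)$ calls. □

As an illustration, let $G$ be the triangle $pqr$ with an extra edge $rs$, and let $\varepsilon=1/3$. Then $m=4$ and $N=7$, which gives Table 1. An $\varepsilon$-bireduct needs five objects, so it must keep all four edges and one blank. Its attribute set is $\{p,r\}$, $\{q,r\}$ or $\{p,q,s\}$, and these are the inclusion-minimal vertex covers of $G$.

**Table 1.** The system $\mathbb{A}_7$ for the graph with edges $pq$, $qr$, $pr$, $rs$

| Object | $p$ | $q$ | $r$ | $s$ | $d$ |
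|---|---|---|---|---|---|
| 1 (edge $pq$) | 1 | 1 | 0 | 0 | 0 |
| 2 (edge $qr$) | 0 | 1 | 1 | 0 | 0 |
| 3 (edge $pr$) | 1 | 0 | 1 | 0 | 0 |
| 4 (edge $rs$) | 0 | 0 | 1 | 1 | 0 |
| 5 (blank) | 0 | 0 | 0 | 0 | 5 |
| 6 (blank) | 0 | 0 | 0 | 0 | 6 |
| 7 (blank) | 0 | 0 | 0 | 0 | 7 |

## 4 Bireducts in Consistent Systems

The theorem of [2] concerns arbitrary decision systems, and the systems $\mathbb{A}_n$ are inconsistent once they have two blanks. The reduction behind [2], however, produces consistent systems. We now recover this additional property. To do so, we give each padding object an attribute of its own, a device used for a different purpose in [2, Proposition 3].

**Proposition 1.** *For every fixed $\varepsilon\in[0,1)$, M$\varepsilon$DBP is NP-hard on consistent decision systems with binary conditional attributes.*

*Proof.* Let $G=(V,E)$ have $m\ge1$ edges. For $n>2m$, define a system $\mathbb{A}'_n$ with objects $1,\dots,n$ of three kinds.

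- The first $m$ objects are the edges. Each has value $1$ on its endpoints, and decision $0$.
- The next $m+1$ objects are *anchors*, all with decision $1$.
- Each remaining object $i$ is a *filler*. It has value $1$ on a new attribute $b_i$, and decision $i$.

The attributes are the vertices and the $b_i$, and all values not specified above are $0$. The system is consistent: an endpoint discerns an edge from an anchor, and $b_i$ discerns filler $i$ from every other object.

For a set of attributes $B$, form a vertex cover $C(B)$ by adding to $B\cap V$ one endpoint of each edge that $B\cap V$ leaves uncovered. Put $N=\lfloor 2m/(1-\varepsilon)\rfloor+1$. As in (2), the size requirement in $\mathbb{A}'_N$ becomes $|X|\ge2m+1$. Let $(B,X)$ solve M$\varepsilon$DBP for $\mathbb{A}'_N$. We show that $C(B)$ is a minimum vertex cover.

First, let $C$ be a minimum vertex cover, and let $Y$ consist of the edges and anchors. Then $C\Rrightarrow_Y d$. Remove attributes from $C$ as long as this relation holds, and then add objects to $Y$ as long as it holds. Adding objects cannot make an attribute redundant, so the result is an $\varepsilon$-bireduct. Hence $|B|\le|C|$.

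Next, let $t=|B\setminus V|$, and let $u$ be the number of edges not covered by $B\cap V$. We claim that $u\le t$.

- Suppose $X$ contains an anchor. Then every edge and filler in $X$ has value $1$ on some attribute of $B$. Thus $2m+1\le|X|\le(m+1)+(m-u)+t$, which gives $u\le t$.
- Suppose $X$ contains no anchor. It has at most one filler $i$ with $b_i\notin B$, since $B$ would not discern two of them. Thus $2m+1\le|X|\le m+t+1$, which gives $u\le m\le t$.

It follows that $|C(B)|\le|B\cap V|+u\le|B|\le|C|$, as required.

For rational $\varepsilon$, we compute $N$ and call the solver once. For arbitrary $\varepsilon$, fix an integer $c\ge1/(1-\varepsilon)$, solve $\mathbb{A}'_n$ for all $n=2m+1,\dots,2cm+1$, and keep the smallest of the covers $C(B)$. Each of these systems has an $\varepsilon$-bireduct because it is consistent, and $\mathbb{A}'_N$ is among them. □

## 5 Conclusions

The hardness of M$\varepsilon$DBP follows from the incidence table of a graph together with mutually conflicting rows of zeros. Neither partial domination nor approximate reducts are needed. The table $\mathbb{A}_N$ also gives an exact correspondence: the attribute sets of its $\varepsilon$-bireducts are the inclusion-minimal vertex covers of the graph.

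For $\varepsilon>0$, both constructions use a number of decision classes that grows with the graph. No fixed number of classes could serve for all $\varepsilon$. Indeed, if a system has at most $r$ classes and $\varepsilon\ge1-1/r$, then the empty attribute set paired with a largest class is already an optimal $\varepsilon$-bireduct.

## References

1. Ślęzak, D., Janusz, A.: Ensembles of Bireducts: Towards Robust Classification and Simple Representation. In: FGIT 2011. LNCS, vol. 7105, pp. 64–77. Springer (2011)
2. Stawicki, S., Ślęzak, D.: Recent Advances in Decision Bireducts: Complexity, Heuristics and Streams. In: RSKT 2013. LNAI, vol. 8171, pp. 200–212. Springer (2013)
3. Ślęzak, D.: Normalized Decision Functions and Measures for Inconsistent Decision Tables Analysis. Fundamenta Informaticae 44(3), 291–319 (2000)
4. Stawicki, S., Widz, S.: Decision Bireducts and Approximate Decision Reducts: Comparison of Two Approaches to Attribute Subset Ensemble Construction. In: Proc. of FedCSIS 2012, pp. 331–338. IEEE Computer Society (2012)
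5. Stawicki, S., Ślęzak, D., Janusz, A., Widz, S.: Decision Bireducts and Decision Reducts – A Comparison. International Journal of Approximate Reasoning 84, 75–109 (2017)
6. Davies, S., Russell, S.: NP-Completeness of Searches for Smallest Possible Feature Sets. In: Proc. of the AAAI Fall Symposium on Relevance. AAAI Press (1994)
7. Moshkov, M.J., Piliszczuk, M., Zielosko, B.: Partial Covers, Reducts and Decision Rules in Rough Sets – Theory and Applications. SCI, vol. 145. Springer (2008)
8. Karp, R.M.: Reducibility among Combinatorial Problems. In: Miller, R.E., Thatcher, J.W. (eds.) Complexity of Computer Computations, pp. 85–103. Plenum Press (1972)
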